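# Honest dose-response intervals when every working model may be wrong: a sharp fourth-root law for multivalued treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far multiply robust dose-response inference extends when every working model may be wrong. We assume a bounded outcome and a known compact family of strictly positive probability mass functions for the dose given the covariates, with arbitrary dependence on the covariates. For atomless covariates and non-degenerate outcomes, we characterise the laws at which a uniformly valid confidence interval for an average potential outcome can shrink to a point. Shrinkage is impossible for a binary treatment with interior propensity scores, but possible for a binomial dose with two or more trials. For smooth curved families, including this binomial family, we prove that the optimal expected length at interior parameter values is asymptotically $n^{-1/4}$ times an explicit constant. The constant is attained to any given accuracy if one propensity model converges faster than $n^{-1/4}$. For binomial doses and normal outcomes with bounded mean and known variance, we also find the optimal worst-case rate at every level of misspecification.

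## 1 Introduction

Multiply robust (MR) estimators combine several propensity score models with several outcome regression (OR) models, with the aim of being consistent when any one of them is correct. They were developed for missing data by Han and Wang (2013), Han (2014) and Chan and Yam (2014). Naik, McCoy and Graham (2016) extended them to multivalued treatments through the generalised propensity score (GPS). Xia and Qiu (2025) give MR confidence intervals with high-dimensional covariates. Each of these guarantees supposes that some working model, or a combination of them, is correct.

The recent literature allows all models to be wrong and derives sharp estimation rates in terms of their errors (Jin and Syrgkanis, 2024; Gu et al., 2026; Gu, 2026). To turn such a rate into a confidence interval one needs a bound on those errors, and here the known results are negative. With a binary treatment and an unrestricted propensity score, no estimator is uniformly consistent (Robins and Ritov, 1997). Liu, Mukherjee and Robins (2023) construct tests that can sometimes show the bias of a doubly robust estimator to be large, and they explain why no test can confirm that it is small.

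The construction of Naik et al. has a step with no counterpart for binary treatments. Before listing GPS models, they assume a probability mass function (p.m.f.) for the dose. In their simulations it is $\mathrm{Bin}(3,p(X))$, and the competing models concern only $p(\cdot)$. A binary treatment is always Bernoulli, but with three or more doses the p.m.f. is a real restriction. We keep this restriction and drop the assumption that any working model is correct. We call an interval *honest* if it has its nominal coverage throughout the resulting model.

We make three contributions. First, for bounded non-degenerate outcomes and atomless covariates, we give a necessary and sufficient condition for honest intervals to shrink (Theorem 4). The negative results for binary treatments turn out not to extend to the binomial family.

Second, for bounded outcomes and smooth curved families, we find the optimal expected length with its constant (Theorem 6). For a $\mathrm{Bin}(N,p(X))$ dose with $N\ge2$, interior values of $p$ and atomless $X$, the leading term at dose $d$ and level $1-\alpha$ is
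$$
2\,\mathbb E(Z+z_{1-\alpha})_+^{1/2}\;\Big\{n\binom N2\Big\}^{-1/4}\;
\bigg\|\frac{\sigma(X)\,\{d-Np(X)\}}{\sqrt{p(X)\{1-p(X)\}}}\bigg\|_{L^{4/3}} ,
$$
where $Z$ is standard normal and $\sigma^2(X)=\mathrm{Var}(Y\mid X,D=d)$. One GPS model converging faster than $n^{-1/4}$ suffices to come arbitrarily close to this constant. No honest interval does better, even if every working model is correct.

Third, in the binomial-normal design of Naik et al., with a bounded mean and known variance, we show that the optimal worst-case length has order $(\epsilon_1+n^{-1/4})(\epsilon_2+n^{-1/4})$ (Theorem 10). Here $\epsilon_1$ and $\epsilon_2$ are the errors of the best GPS and OR models, and the interval does not need to know them.

Several ingredients come from earlier work.

- Tests for overdispersion go back to Neyman and Scott (1966) and Cox (1983), and the convex geometry of mixtures is described by Lindsay (1995).
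- The exponent $1/4$ occurs in mixture estimation (Chen, 1995) and for honest confidence balls in regression (Li, 1989).
- Repeated responses are used for distribution-free regression inference by Lee, Barber and Willett (2023) and Johnson et al. (2024). Wang and Blei (2019) use dependence among several causes to learn about confounding.
- Our lower bounds use the random-cell argument of Robins and Ritov (1997), related versions of which appear in Barber (2020) and Shah and Peters (2020), and the identity of Pratt (1961).
- Our upper bounds start from the usual Cauchy–Schwarz bound on the bias, as in Liu et al. (2023) and Chernozhukov et al. (2021).

To our knowledge the criterion, the exact constant and the product rate are new.

Section two introduces honest intervals and states the criterion. Section three proves the exact length and explains how to compute it. Section four treats the binomial-normal design, and Section five concludes.

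## 2 Honest Interval Estimation

We observe $n$ independent copies of $(Y,D,X)$ with law $P$. The outcome $Y$ lies in $[0,1]$, the dose $D$ lies in a finite set $\mathcal D$, and $X$ is a Euclidean vector. Fix a dose $d$, let $I=1\{D=d\}$, and write $\pi(x)=\{\pi(e|x)\}_{e\in\mathcal D}$ for the GPS. Let $G_x$ be the law of $Y$ given $X=x$ and $D=d$, with mean $a(x)$ and variance $\sigma^2(x)$. Under conditional independence, positivity and the stable unit treatment value assumption, the average potential outcome (APO) at $d$ is
$$\mu(P)=\mathbb E\,a(X).$$
We write $h\cdot f=\sum_e h(e)f(e)$, and $\|\cdot\|$ denotes the $L^2$ norm under the law of $X$.

For fixed functions $\hat\pi$ and $\hat a$, the doubly robust (DR) estimator averages $\psi=\hat a(X)+I\{Y-\hat a(X)\}/\hat\pi(d|X)$. Its bias is
$$
\mathbb E\psi-\mu(P)=\mathbb E[r(X)\{a(X)-\hat a(X)\}],\qquad r(x)=\frac{\pi(d|x)}{\hat\pi(d|x)}-1. \tag{1}
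$$

Let $\mathcal F$ be a known compact set of p.m.f.s on $\mathcal D$, all of whose entries are at least $\eta>0$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

**Definition 1** (Honesty). Let $\mathcal M(\mathcal F)$ be the set of all laws for which $\pi(X)\in\mathcal F$ almost surely. A closed random interval $C_n$ is honest if $P^n\{\mu(P)\in C_n\}\ge1-\alpha$ for every $P\in\mathcal M(\mathcal F)$.

Honesty forces coverage in a larger model. A *latent law* $R$ is a law for $(Y,D,X,U)$ in which $X$ is atomless, $U$ is uniform and independent of $X$, and the p.m.f. of $D$ given $(X,U)$ belongs to $\mathcal F$. Any Euclidean latent variable, with any conditional law given $X$, can be generated from such a $U$. Write $R^\circ$ for the law of $(Y,D,X)$, and set $\mu(R)=\mathbb E_R\{\mathbb E_R(Y\mid X,U,D=d)\}$.

**Lemma 2.** *If $C_n$ is honest and $R$ is a latent law, then $(R^\circ)^n\{\mu(R)\in C_n\}\ge1-\alpha$. Moreover, $(R^\circ)^n$ is a limit in total variation of mixtures of laws $P_u^n$, where $P_u\in\mathcal M(\mathcal F)$ is obtained from $R$ by replacing $U$ with a function $u(X)$.*

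*Proof.* Partition the covariate space into $M$ cells of probability $1/M$. Let $u$ be constant on each cell, with independent uniform values. Then $\mu(P_u)$ is a sum of $M$ independent terms in $[0,1/M]$. Its mean is $\mu(R)$ and its variance is at most $1/M$.

Given covariates in $n$ different cells, a sample from the mixture of the $P_u^n$ has the same conditional law as a sample from $R^\circ$. The total variation distance is therefore at most $n^2/M$. Honesty and Chebyshev's inequality give
$$
(R^\circ)^n\{\operatorname{dist}(\mu(R),C_n)\le\epsilon\}\ge1-\alpha-n^2/M-1/(M\epsilon^2).
$$
Let $M\to\infty$ and then $\epsilon\to0$. ∎

We pass from coverage to length by Pratt's identity, which follows from Fubini's theorem:
$$
\mathbb E_P|C_n|=\int P^n(y\in C_n)\,dy. \tag{2}
$$

**Definition 3** (Rigidity). A p.m.f. $\pi\in\mathcal F$ is rigid if every probability measure $\nu$ on $\mathcal F$ with mean $\pi$ satisfies $f(d)=\pi(d)$ for $\nu$-almost every $f$.

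**Theorem 4.**

*(a) There is a sequence of honest intervals with $\mathbb E_P|C_n|\to0$ at every $P\in\mathcal M(\mathcal F)$ for which $\pi(X)$ is almost surely rigid.*

*(b) Let $P\in\mathcal M(\mathcal F)$ have atomless $X$. Suppose that, with positive probability, $\pi(X)$ is not rigid and $\sigma(X)>0$. Then there is $c>0$ such that $\mathbb E_P|C_n|\ge c$ for every $n$ and every honest $C_n$.*

*(c) Suppose $f(d)$ is not constant on $\mathcal F$. Then there is $c>0$ with the following property. For every $n$ and every honest $C_n$, we have $\mathbb E_P|C_n|\ge c$ at some $P\in\mathcal M(\mathcal F)$ under which $Y$ is a fair coin independent of $(D,X)$.*

The proof is in the appendix. For a Bernoulli treatment with $p\in[\eta,1-\eta]$, only the two endpoints are rigid, and (b) recovers the known impossibility. For a binomial dose with $N\ge2$, a mixture determines the first two moments of $p$, so every member of the family is rigid.

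Part (c) shows that a correct OR model cannot make the convergence in (a) uniform. We therefore turn to what a correct GPS model provides.

## 3 An optimal honest dose-response interval

Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^q$ is compact and convex. Let $\Theta_0$ be a compact subset of the interior of $\Theta$. We assume the following.

**(C1) Smoothness.** The map $\theta\mapsto f_\theta$ is three times continuously differentiable on a neighbourhood of $\Theta$. On $\Theta$ it is one-to-one and its derivative has rank $q$.

**(C2) Curvature.** There are vectors $h^0_\theta\in\mathbb R^{\mathcal D}$, continuous in $\theta\in\Theta_0$, such that $h^0_\theta\cdot f_\theta=0$ and $h^0_\theta\cdot f_\vartheta\ge|\vartheta-\theta|^2$ for all $\vartheta\in\Theta$.

Section 3.1 verifies these conditions for the binomial and other exponential families. By compactness, (C1) makes $|f_\vartheta-f_\theta|$ comparable to $|\vartheta-\theta|$. We write $s_\theta=\nabla\log f_\theta(d)$, and $\partial_v$ for the derivative in $\theta$ along $v$. The letter $C$ denotes a constant that may change between occurrences.

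**Definition 5** (Length constant). For $\theta\in\Theta_0$, let $\mathcal H(\theta)$ be the set of $h\in\mathbb R^{\mathcal D}$ such that
$$
h\cdot f_\theta=0,\qquad h\cdot f_\vartheta\ge0\ \ (\vartheta\in\Theta),\qquad \tfrac12\,h\cdot\partial_v^2f_\theta\ge(s_\theta^Tv)^2\ \ (v\in\mathbb R^q). \tag{3}
$$
For a law with $\pi(x)=f_{\theta(x)}$ and $\theta(X)\in\Theta_0$, define
$$
V(\theta)=\min_{h\in\mathcal H(\theta)}\sum_ef_\theta(e)h(e)^2,\qquad
\kappa(P)=\Big[\mathbb E\big\{\sigma(X)^{4/3}\,V(\theta(X))^{1/3}\big\}\Big]^{3/4}.
$$
Finally, put $c_\alpha=\int_{\mathbb R}\Phi(z-b^2)\,db=2\,\mathbb E(Z+z)_+^{1/2}$.

The set $\mathcal H(\theta)$ is closed and convex, and it contains $|s_\theta|^2h^0_\theta$. The minimiser, denoted $h_\theta$, therefore exists, is unique, and is bounded uniformly on $\Theta_0$.

**Theorem 6.** *Assume (C1) and (C2), and consider laws $P\in\mathcal M(\mathcal F)$ with $\theta(X)\in\Theta_0$ almost surely.*

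*(a) If $X$ is atomless, every sequence of honest intervals satisfies*
$$\liminf_n n^{1/4}\,\mathbb E_P|C_n|\ge c_\alpha\kappa(P).$$

*(b) Fix $\epsilon>0$ and $J$ GPS models whose fits $\hat\theta^1,\dots,\hat\theta^J$ take values in $\Theta_0$. There is a sequence of honest intervals, not depending on $P$, such that*
$$\limsup_n n^{1/4}\,\mathbb E_P|C_n|\le c_\alpha\kappa(P)+\epsilon$$
*whenever, for some $j$, the fit from $\ell$ observations satisfies*
$$\mathbb E_P\|\hat\theta^j-\theta\|^2=o(\ell^{-1/2}). \tag{4}$$

Part (a) applies even to intervals designed with $P$ in hand, so correct working models cannot improve it. Condition (4) is weaker than the parametric rate $O(1/\ell)$. It affects only the length, and coverage holds without it.

The proof uses two properties of the minimisation in Definition 5. Let $\langle u,u'\rangle_\theta=\sum_eu(e)u'(e)/f_\theta(e)$, with norm $|\cdot|_\theta$.

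**Lemma 7.** *(i) $V(\theta)$ and $h_\theta$ are continuous on $\Theta_0$.*

*(ii) If $V(\theta)>0$ and $\epsilon>0$, there are a vector $v$ with $s_\theta^Tv=1$ and a finitely supported measure $\lambda\ge0$ on $\Theta$ such that*
$$
u=\tfrac12\partial_v^2f_\theta+\int(f_\vartheta-f_\theta)\,\lambda(d\vartheta)\quad\text{satisfies}\quad V(\theta)\,|u|_\theta^2<1+\epsilon. \tag{5}
$$

*Proof.* (i) Let $\theta,\theta'\in\Theta_0$ with $|\theta'-\theta|=\epsilon\le1$. The function $\vartheta\mapsto h_\theta\cdot f_\vartheta$ has an interior minimum at $\theta$. Hence $h_\theta$ is orthogonal to $f_\theta$ and to its $q$ partial derivatives. These $q+1$ vectors are Lipschitz in $\theta$ and uniformly linearly independent. Projection thus gives a vector $h'$, orthogonal to the corresponding vectors at $\theta'$, with $|h'-h_\theta|\le C\epsilon$.

We have $\frac12h'\cdot\partial_v^2f_{\theta'}\ge(s_{\theta'}^Tv)^2-C\epsilon|v|^2$. Put $\Delta=|\vartheta-\theta'|$. Taylor's theorem and (3) give, respectively,
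$$
h'\cdot f_\vartheta\ge-C\epsilon\Delta^2-C\Delta^3\qquad\text{and}\qquad h'\cdot f_\vartheta\ge-C\epsilon .
$$
Use the first bound when $\Delta\le\epsilon^{1/3}$ and the second otherwise. This gives $h'\cdot f_\vartheta\ge-C\epsilon^{1/3}\Delta^2$, so $h'+C\epsilon^{1/3}h^0_{\theta'}\in\mathcal H(\theta')$.

It follows that $V(\theta')\le V(\theta)+C\epsilon^{1/3}$, and by symmetry $V$ is continuous. As $\theta'\to\theta$, any limit point of $h_{\theta'}$ lies in $\mathcal H(\theta)$ and attains $V(\theta)$. By uniqueness it equals $h_\theta$.

(ii) Since $V(\theta)>0$, we have $s_\theta\ne0$. Let $\mathcal T$ be the closed convex cone generated by the vectors $f_\vartheta-f_\theta$. Taking second differences shows that $\partial_v^2f_\theta\in\mathcal T$ for every $v$.

Let $\mathcal K$ be the closure of the set of all vectors $u$ of the form displayed in (5), with $s_\theta^Tv=1$. Then $\mathcal K+\mathcal T\subset\mathcal K$. The set $\mathcal K$ is convex because
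$$
\tfrac12(\partial_v^2+\partial_{v'}^2)f_\theta=\partial^2_{(v+v')/2}f_\theta+\partial^2_{(v-v')/2}f_\theta .
$$
Let $u_*$ be its point of least $|\cdot|_\theta$ norm. It suffices to show that $V(\theta)|u_*|_\theta^2\le1$, and we may assume $u_*\neq0$.

The projection inequality gives $\langle u_*,u\rangle_\theta\ge|u_*|_\theta^2$ on $\mathcal K$, and hence $\langle u_*,u\rangle_\theta\ge0$ on $\mathcal T$. Set $h(e)=u_*(e)/\{f_\theta(e)|u_*|_\theta^2\}$. The entries of $u_*$ sum to zero, so $h\cdot f_\theta=0$. Also $h\cdot u\ge0$ on $\mathcal T$ and $h\cdot u\ge1$ on $\mathcal K$. By homogeneity in $v$, these facts give the other two conditions in (3). Therefore $V(\theta)\le\sum_ef_\theta(e)h(e)^2=|u_*|_\theta^{-2}$. ∎

We begin with the lower bound. We construct latent laws that move the APO by order $n^{-1/4}$ while moving the observed law by only order $n^{-1/2}$.

Assume $\kappa(P)>0$, since otherwise there is nothing to prove. For small $\epsilon>0$, put
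$$
\omega(x)=\Big\{\frac{V(\theta(x))}{\sigma^2(x)}\Big\}^{1/3}\quad\text{if }\sigma(x)\ge\epsilon\text{ and }V(\theta(x))\ge\epsilon,
$$
and $\omega(x)=0$ otherwise. Let $K_\epsilon=\mathbb E(\omega\sigma^2)$. Then $K_\epsilon\uparrow\kappa(P)^{4/3}$ as $\epsilon\downarrow0$. Wherever $\omega>0$, we have $\omega^4\sigma^4/V=\omega\sigma^2$.

A pair $(v,\lambda)$ satisfying (5) at one point also satisfies it nearby, once $v$ is rescaled. A finite cover of the compact set $\{V\ge\epsilon\}$ therefore gives measurable choices $v_x,\lambda_x,u_x$ at $\theta(x)$, with $v_x$ and $\lambda_x(\Theta)$ bounded. Where $\omega=0$, take all three to be zero.

For $t\in\mathbb R$, put $\tau=tn^{-1/4}\omega(x)$. Suppressing the argument $x$, define
$$
\vartheta(y)=\theta-\tau v\,(y-a-\tau\sigma^2),\qquad \tilde G(dy)\propto\frac{G(dy)}{f_{\vartheta(y)}(d)} .
$$
For bounded $t$ and large $n$, $\vartheta(y)\in\Theta$. Define a latent law $R_{n,t}$ as follows, with $X$ distributed as under $P$.

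1. With probability $1-\tau^2\sigma^2\lambda(\Theta)$, draw $W\sim\tilde G$ and set $\vartheta=\vartheta(W)$.
2. Otherwise, draw $\vartheta\sim\lambda/\lambda(\Theta)$ and $W\sim G$ independently.
3. Draw $D\sim f_\vartheta$. If $D=d$, set $Y=W$. If not, draw $Y$ from its conditional law under $P$ given $(X,D)$.

In both branches the law of $Y$ given $X=x$ and $D=d$ is exactly $G_x$. Thus $R_{n,t}^\circ$ differs from $P$ only in its GPS.

The following expansions are uniform in $x$ and in bounded $t$. Since $s_\theta^Tv=1$, we have $d\tilde G/dG=1+\tau(y-a)+O(\tau^2)$. Under $\tilde G$, the mean of $W$ is therefore $a+\tau\sigma^2+O(\tau^2)$. Hence $\vartheta(W)-\theta$ has mean $O(|\tau|^3)$ and second moment matrix $\tau^2\sigma^2vv^T+O(|\tau|^3)$. Expanding $f_\vartheta$ and including the second branch, we obtain
$$
\mu(R_{n,t})=\mu(P)+tK_\epsilon n^{-1/4}+O(n^{-1/2}), \tag{6}
$$
$$
R^\circ_{n,t}(D=\cdot\mid X=x)=f_{\theta(x)}+n^{-1/2}t^2\omega^2\sigma^2u_x+O(n^{-3/4}). \tag{7}
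$$

Fix $b\in\mathbb R$. The function $t\mapsto\mu(R_{n,t})$ is continuous. By (6), for large $n$ there are $t_n\to b/K_\epsilon$ with $\mu(R_{n,t_n})=\mu(P)+bn^{-1/4}$.

By (7), the likelihood ratio of one observation against $P$ is $1+n^{-1/2}\chi_n$, where $\chi_n$ is centred, bounded and uniformly convergent. The likelihood ratio $L_n$ of the sample thus satisfies $\log L_n\Rightarrow\mathcal N(-\gamma^2/2,\gamma^2)$ under $P^n$. By (5),
$$
\gamma^2=(b/K_\epsilon)^4\,\mathbb E\big(\omega^4\sigma^4|u_X|_{\theta(X)}^2\big)\le(1+\epsilon)\,b^4/K_\epsilon^3 .
$$

Let $E_n$ be the event that $\mu(P)+bn^{-1/4}\in C_n$. For any $c>0$, Lemma 2 gives
$$
1-\alpha\le\mathbb E_P(L_n1_{E_n})\le c\,P^n(E_n)+1-\mathbb E_P\min(L_n,c).
$$
Take the Neyman–Pearson threshold $c=\exp(\gamma^2/2-\gamma z)$. Then $1-\mathbb E_P\min(L_n,c)\to\Phi(z)-c\,\Phi(z-\gamma)$, so $\liminf P^n(E_n)\ge\Phi(z-\gamma)$. By (2) and Fatou's lemma,
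$$
\liminf_n n^{1/4}\mathbb E_P|C_n|\ge\int\Phi\big\{z-(1+\epsilon)^{1/2}K_\epsilon^{-3/2}b^2\big\}\,db=c_\alpha(1+\epsilon)^{-1/4}K_\epsilon^{3/4}.
$$
Letting $\epsilon\downarrow0$ gives the first half of the theorem.

**Lemma 8.** *Under the conditions of Theorem 6(a), every honest sequence has $\liminf n^{1/4}\mathbb E_P|C_n|\ge c_\alpha\kappa(P)$.*

We now construct the interval. Write $r=f_\vartheta(d)/f_\theta(d)-1$. By (3) and Taylor's theorem, there is a constant $L$ such that, for $\theta\in\Theta_0$ and $\vartheta\in\Theta$,
$$
|r|\le L|\vartheta-\theta|,\qquad h_\theta\cdot f_\vartheta\ge\max\{0,\ r^2-L|\vartheta-\theta|^3\}.
$$
Fix $\delta\in(0,1/4)$ and put $g_\theta=h_\theta+\delta h^0_\theta$. Using (C2), we obtain
$$
\begin{aligned}
&|r|\le\delta\ \text{ and }\ r^2\le g_\theta\cdot f_\vartheta&&\text{if }|\vartheta-\theta|\le\delta/L,\\
&|r|\le(L/\delta)^2\,g_\theta\cdot f_\vartheta&&\text{if }|\vartheta-\theta|>\delta/L .
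\end{aligned}\tag{8}
$$
The error of a fitted GPS is thus controlled by the mean of an observable function of the dose.

Split the sample into blocks of sizes $\ell$, $\ell$ and $m=n-2\ell$, where $\ell=\lfloor\delta n\rfloor$.

1. On the first block, fit the $J$ GPS models. Also compute $[0,1]$-valued estimates $\hat a$ and $\hat\sigma^2$ that are mean-square consistent at every $P\in\mathcal M(\mathcal F)$.
2. On the second block, choose as $\hat\theta$ the fit minimising $\sum_i|\mathbf 1_{D_i}-f_{\hat\theta^j(X_i)}|^2$, where $\mathbf 1_D$ is the indicator vector of $D$. Put
$$w(x)=\Big\{\frac{\hat\sigma^2(x)+\delta}{V(\hat\theta(x))+\delta}\Big\}^{1/3}.$$
3. On the third block, compute the DR scores $\psi$ with $\hat\pi=f_{\hat\theta}$, together with
$$\xi=w(X)\,g_{\hat\theta(X)}(D),\qquad \zeta=\frac{I\{Y-\hat a(X)\}^2}{w(X)f_{\hat\theta(X)}(d)}.$$
4. Write bars for averages over the third block, put $z_m=z+m^{-1/7}$, and set
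$$\hat A=\Big[\bar\xi+z_m\big\{(\overline{\xi^2}+2m^{-1/3})/m\big\}^{1/2}\Big]_+,\qquad \hat S=\bar\zeta+m^{-1/3}.$$
5. With $L_\delta=(L/\delta)^2(1+\max V/\delta)^{1/3}$, report
$$C_n=\bar\psi\pm\Big[\big\{\hat A\hat S/(1-\delta)\big\}^{1/2}+L_\delta\hat A+m^{-1/3}\Big]. \tag{9}$$

The estimates in step 1 exist. Stone (1977) constructs regression estimators that are mean-square consistent under every law with Euclidean covariates and a square-integrable response. Apply one to $Y$ and to $Y^2$ among the units with $D=d$, and use $\pi(d|x)\ge\eta$.

To check coverage, take any $P\in\mathcal M(\mathcal F)$ and condition on the first two blocks. With $r$ as in (1), put
$$
A=\mathbb E\xi=\mathbb E\{w\,g_{\hat\theta(X)}\cdot f_{\theta(X)}\},\qquad
S=\mathbb E\zeta=\mathbb E\big[(1+r)\{\sigma^2+(a-\hat a)^2\}/w\big].
$$
Split (1) according to the two cases in (8). In the first, apply Cauchy–Schwarz with weight $w$ and use $1+r\ge1-\delta$. In the second, use $|a-\hat a|\le1$ and $w\ge(1+\max V/\delta)^{-1/3}$. This gives
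$$
|\mathbb E\psi-\mu(P)|\le\{AS/(1-\delta)\}^{1/2}+L_\delta A. \tag{10}
$$

The variables $\psi,\xi,\zeta$ have bounds that depend neither on $P$ nor on the fits. By Chebyshev's inequality, $\bar\psi$, $\bar\zeta$ and $\overline{\xi^2}$ are all within $m^{-1/3}$ of their means, except with probability $O(m^{-1/3})$. Let $\Sigma=\mathrm{Var}\,\xi$. Outside that exceptional event, (10) shows that coverage can fail only if
$$
A-\bar\xi>z_m\{(\Sigma+m^{-1/3})/m\}^{1/2}.
$$
If $\Sigma\le m^{-1/2}$, Chebyshev's inequality bounds the probability of this by $m^{-1/6}/z^2$. Otherwise, the Berry–Esseen theorem bounds it by $\Phi(-z_m)+O\{(m\Sigma)^{-1/2}\}\le\Phi(-z_m)+O(m^{-1/4})$.

Non-coverage is therefore at most $\alpha-cm^{-1/7}+O(m^{-1/6})$ for some $c>0$, uniformly in $P$. This is below $\alpha$ for all $n$ beyond some $n_0$ that does not depend on $P$. For $n<n_0$ we report $[0,1]$. The interval is then honest for every $n$.

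To find its length, suppose that (4) holds for model $j$. Put $e_i=\|f_{\hat\theta^i}-f_\theta\|$. Given the first block, the excess squared loss of model $i$ over the true GPS has mean $e_i^2$ and variance at most $Ce_i^2$. The second-block averages of these excess losses therefore lie within $\Lambda e_i$ of $e_i^2$ for all $i$, for a random variable $\Lambda$ with $\mathbb E\Lambda^2\le CJ/\ell$.

The selected index $\hat\imath$ satisfies $e_{\hat\imath}^2-\Lambda e_{\hat\imath}\le e_j^2+\Lambda e_j$, so $e_{\hat\imath}\le e_j+\Lambda$. Hence $\mathbb E\|\hat\theta-\theta\|^2=o(n^{-1/2})$.

The function $\vartheta\mapsto g_{\hat\theta}\cdot f_\vartheta$ and its gradient vanish at $\hat\theta$. So $A=O(\|\hat\theta-\theta\|^2)$, and $\sqrt m\,A\to0$ in mean. Let $w_*$ be $w$ evaluated at the true $\sigma^2$ and $\theta$. Lemma 7(i) and the consistency of the fits give, in probability,
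$$
\Sigma,\ \overline{\xi^2}\to\Sigma_\delta=\mathbb E\{w_*^2\,g_{\theta(X)}(D)^2\},\qquad \hat S\to S_\delta=\mathbb E(\sigma^2/w_*).
$$
The central limit theorem for bounded triangular arrays, applied conditionally on the first two blocks, yields $\sqrt m\,\hat A\Rightarrow\Sigma_\delta^{1/2}(Z+z)_+$. Both $\mathbb E(\sqrt m\,\hat A)$ and $\hat S$ are bounded, so $(\sqrt m\,\hat A\hat S)^{1/2}$ is uniformly integrable. The other two terms in the half-length (9) have mean $o(n^{-1/4})$. Therefore
$$
n^{1/4}\,\mathbb E_P|C_n|\to c_\alpha(1-2\delta)^{-1/4}(1-\delta)^{-1/2}\,\Sigma_\delta^{1/4}S_\delta^{1/2}.
$$

In the remaining bounds $C$ depends on neither $P$ nor $\delta$. We have $\sum_ef_\theta(e)g_\theta(e)^2\le V(\theta)+C\delta$ and $w_*^2\le C\delta^{-2/3}$. Thus both $\Sigma_\delta$ and $S_\delta$ are at most
$$
\mathbb E\{(\sigma^2+\delta)^{2/3}(V+\delta)^{1/3}\}+C\delta^{1/3}\le\kappa(P)^{4/3}+C\delta^{1/3}.
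$$
Since $\kappa(P)$ is uniformly bounded, we have proved the following.

**Lemma 9.** *The interval (9), replaced by $[0,1]$ for $n<n_0$, is honest. If $\theta(X)\in\Theta_0$ and (4) holds, then $\lim n^{1/4}\mathbb E_P|C_n|\le c_\alpha\kappa(P)+C\delta^{1/4}$, where $C$ depends only on the family, $\Theta_0$ and $\alpha$.*

Taking $\delta$ small, Lemmas 8 and 9 establish Theorem 6.

### 3.1 Numerical Implementation

Finding $h_\theta$ is a convex problem with one variable per dose. For the binomial family with $N\ge2$ and $\theta=p$, it has a closed-form solution. Write $D=B_1+\dots+B_N$ with independent Bernoulli terms, and set
$$
h^0_p(D)=\frac{D(D-1)}{N(N-1)}-\frac{2pD}{N}+p^2=\binom N2^{-1}\sum_{i<j}(B_i-p)(B_j-p). \tag{11}
$$
Then $h^0_p\cdot f_\vartheta=(\vartheta-p)^2$, which is (C2). Under $f_p$, the variance of $h^0_p$ is $V_0=p^2(1-p)^2/\binom N2$.

Expanding $f_\vartheta/f_p=\prod_i[1+(\vartheta-p)(B_i-p)/\{p(1-p)\}]$ shows that $f_p''/(2f_p)=h^0_p/V_0$. By Cauchy–Schwarz, the last condition in (3) forces $h$ to have second moment at least $s_p^4V_0$. Equality holds at $h_p=s_p^2h^0_p$. Since $s_p=(d-Np)/\{p(1-p)\}$,
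$$
V(p)=\binom N2^{-1}\frac{(d-Np)^4}{p^2(1-p)^2}.
$$
This gives the formula in the introduction. At the 95% level, $c_\alpha\approx2.4$.

More generally, let $f_\theta(e)\propto f_0(e)\exp(\theta^TT_e)$ with $T_e\in\mathbb R^q$. Suppose some $T_{e_0}$ lies in the interior of the convex hull of the $T_e$. When $q=1$, this says that $T$ takes at least three values. The family is then minimal, so (C1) holds.

Write $T_{e_0}=\sum_ec_eT_e$ with strictly positive weights summing to one. The vector $h(e)=(c_e-1\{e=e_0\})/f_\theta(e)$ satisfies
$$
h\cdot f_\vartheta=\frac{f_\vartheta(e_0)}{f_\theta(e_0)}\sum_ec_e\{\exp(y_e)-1-y_e\},\qquad y_e=(\vartheta-\theta)^T(T_e-T_{e_0}).
$$
On a compact set this is at least a constant times $|\vartheta-\theta|^2$. A multiple of $h$ therefore verifies (C2).

The interval can be centred at another estimator $\tilde\mu$, such as the MR estimator of Naik et al., by adding $|\tilde\mu-\bar\psi|$ to its half-length. This preserves honesty. It also preserves the limit in Lemma 9 whenever $\mathbb E_P|\tilde\mu-\mu(P)|=o(n^{-1/4})$. We chose the tuning terms in (9) to simplify the proof, and the resulting $n_0$ can be very large.

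## 4 The Binomial-Normal Design

Naik et al. simulate a binomial dose and a normal outcome. In this section we study that design analytically, with both distributional families known and both regression functions arbitrary. Let $\mathcal M_{BN}$ contain all laws with
$$
D\mid X\sim\mathrm{Bin}(N,p(X)),\qquad Y\mid X,D\sim\mathcal N(a(X,D),\sigma_Y^2).
$$
Here $N\ge2$, $\sigma_Y>0$ is known, $p$ takes values in $[p_-,p_+]\subset(0,1)$, and $a$ takes values in $[0,1]$. Any known bound on the mean reduces to this case by rescaling. Honesty now refers to $\mathcal M_{BN}$. Lemma 2 holds, with the same proof, for latent laws that have this form given $(X,U)$.

The working models are fixed functions $p^1,\dots,p^J$ with values in $[p_-,p_+]$, and $a^1,\dots,a^K$ with values in $[0,1]$. They may come from independent data. Let $\mathcal B(\epsilon_1,\epsilon_2)$ contain the laws in $\mathcal M_{BN}$ for which $\min_j\|p^j-p\|\le\epsilon_1$ and $\min_k\|a^k-a(\cdot,d)\|\le\epsilon_2$.

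**Theorem 10.** *There are constants $c,C>0$, not depending on $n,\epsilon_1,\epsilon_2$, for which the following hold.*

*(a) A single honest interval satisfies, for all $\epsilon_1,\epsilon_2\in[0,1]$,*
$$\sup_{P\in\mathcal B(\epsilon_1,\epsilon_2)}\mathbb E_P|C_n|\le C(\epsilon_1+n^{-1/4})(\epsilon_2+n^{-1/4}).$$

*(b) Suppose $a^1\equiv1/2$ and $p^1\equiv p_0\in(p_-,p_+)$, with $Np_0\ne d$. Then, for every honest interval and all $\epsilon_1,\epsilon_2\in[0,1]$, the same supremum is at least $c(\epsilon_1+n^{-1/4})(\epsilon_2+n^{-1/4})$.*

*Proof.* (a) Let $\bar A_j$ and $\bar S_k$ be the sample averages of $h^0_{p^j(X)}(D)$ and $I[\{Y-a^k(X)\}^2-\sigma_Y^2]$. Their means are
$$
A_j=\|p^j-p\|^2,\qquad S_k=\mathbb E\big[\pi(d|X)\{a^k(X)-a(X,d)\}^2\big].
$$
By (1), the DR estimator $\hat\mu_{jk}$ has bias at most $C_1(A_jS_k)^{1/2}$ for a known constant $C_1$. All these statistics have variance $O(1/n)$, uniformly over $\mathcal M_{BN}$. For a known $B$, they therefore all lie within $Bn^{-1/2}$ of their means with probability at least $1-\alpha$.

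Choose $j$ and $k$ to minimise $\bar A_j$ and $\bar S_k$. The interval
$$
\hat\mu_{jk}\pm\Big\{Bn^{-1/2}+C_1(\bar A_j+Bn^{-1/2})_+^{1/2}(\bar S_k+Bn^{-1/2})_+^{1/2}\Big\}
$$
is then honest. By Cauchy–Schwarz, its expected length is at most $C(\epsilon_1^2+n^{-1/2})^{1/2}(\epsilon_2^2+n^{-1/2})^{1/2}$.

(b) Let $X$ be atomless, and put $t_i=c_0\max(\epsilon_i,n^{-1/4})$ for a small $c_0\in(0,1/2)$. Take latent signs $U_1,U_2$ independent of $X$. Set $p=p_0+t_1U_1$. Let the outcome mean be $1/2+t_2U_2$ at dose $d$, and $1/2$ at the other doses. Let $U_1$ be fair, and set
$$
\mathbb E(U_2\mid U_1)=\rho\,U_1/f_{p_0+t_1U_1}(d),\qquad|\rho|\le\eta,
$$
where $\eta$ is the least binomial probability in the family.

Then $\mathbb E(IU_2)=\rho\,\mathbb EU_1=0$, so $U_2$ is fair given $D=d$. The observed law, denoted $R^\circ(t_1,t_2)$, therefore does not depend on $\rho$. The latent APO is
$$
\frac12+\frac{\rho t_2}{2}\Big\{\frac1{f_{p_0+t_1}(d)}-\frac1{f_{p_0-t_1}(d)}\Big\}.
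$$
Because $Np_0\ne d$, these values fill an interval $\mathcal I$ of length at least a constant times $t_1t_2$. By Lemma 2, each point of $\mathcal I$ is covered with probability at least $1-\alpha$ under $R^\circ(t_1,t_2)$.

Put $t_i'=t_i$ if $\epsilon_i\ge n^{-1/4}$, and $t_i'=0$ otherwise. The symmetric binomial mixture has $\chi^2$ divergence $O(t_1^4)$ from its centre. For the normal mixture, the divergence is $\cosh(t_2^2/\sigma_Y^2)-1=O(t_2^4)$. By the chain rule, the Kullback–Leibler divergence of $R^\circ(t_1,t_2)$ from $R^\circ(t_1',t_2')$ is at most $Cc_0^4/n$.

For small $c_0$, Pinsker's inequality puts the two sample laws within $1/4$ in total variation. Under $R^\circ(t'_1,t'_2)$, identity (2) then gives $\mathbb E|C_n\cap\mathcal I|\ge|\mathcal I|/4$. By the second assertion of Lemma 2, this sample law is a limit in total variation of mixtures of laws $P_u^n$. Each $P_u$ lies in $\mathcal B(\epsilon_1,\epsilon_2)$, since $t_i'\le\epsilon_i$. The supremum is thus at least $|\mathcal I|/4$. ∎

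Table 1 lists the cases usually distinguished in MR estimation. Coverage is at least $1-\alpha$ in all four.

*Table 1: Order of the optimal worst-case expected length in the binomial-normal design*

| | An OR model is correct | OR models unrestricted |
|---|---|---|
| **A GPS model is correct** | $n^{-1/2}$ | $n^{-1/4}$ |
| **GPS models unrestricted** | $n^{-1/4}$ | $1$ |

## 5 Conclusions

We have shown that the p.m.f. assumed for a multivalued treatment can support valid, shrinking intervals without any correct working model. For bounded non-degenerate outcomes and atomless covariates, this is possible exactly when the GPS is almost surely rigid. For smooth curved families with interior parameter values, the optimal expected length has leading term $c_\alpha\kappa(P)n^{-1/4}$, and one sufficiently accurate GPS model is enough to approach it. When the outcome is also normal with bounded mean and known variance, a binomial dose admits honest intervals that have root-$n$ length if both lists contain a correct model.

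These guarantees require the p.m.f. family itself to be correct. Enlarging the family can destroy rigidity, and Theorem 4 then rules out shrinking intervals. Our exact constant concerns one dose at a time, and we have not determined the constants for contrasts or simultaneous bands.

## Appendix

### Proof of the criterion for shrinking intervals (Theorem 4)

For $\pi$ in the convex hull of $\mathcal F$, let $\varphi(\pi)$ be the maximum of $\int f(d)^2\,\nu(df)$ over probability measures $\nu$ on $\mathcal F$ with mean $\pi$. A point $\pi\in\mathcal F$ is rigid exactly when $\varphi(\pi)=\pi(d)^2$.

By compactness, $\varphi$ is upper semicontinuous. It is also concave, so it is the infimum of its affine majorants. On the simplex these have the form $h\cdot\pi$. Rounding $h$ upwards gives $\varphi(\pi)=\inf_ih_i\cdot\pi$, where $h_1,h_2,\dots$ enumerates the rational vectors satisfying $h\cdot f\ge f(d)^2$ on $\mathcal F$.

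(a) On half of the sample, compute a universally mean-square consistent estimate of $\pi$. Replace it by a nearest point $\hat\pi(x)\in\mathcal F$, which at most doubles its error. Let $h^k_x$ be the first of $h_1,\dots,h_k$ that minimises $h\cdot\hat\pi(x)$. On the remaining $m$ observations, form
$$
\xi_k=h^k_X(D)-2I\hat\pi(d|X)+\hat\pi(d|X)^2 .
$$
We have $|\xi_k|\le b_k$ for a known constant $b_k$. Given the first half, $\mathbb E\xi_k\ge\|\pi(d|\cdot)-\hat\pi(d|\cdot)\|^2$.

By (1) with $\hat a=0$, the average of $IY/\hat\pi(d|X)$ has bias at most $\eta^{-1}(\mathbb E\xi_k)^{1/2}$ for every $k$. Centre an interval at this average, with half-length
$$
\eta^{-1}\Big[\{2/(\alpha m)\}^{1/2}+\min_{k\le n}\big(\bar\xi_k+b_k\{2^{k+1}/(\alpha m)\}^{1/2}\big)_+^{1/2}\Big].
$$
By Chebyshev's inequality, its non-coverage is at most $\alpha/2+\sum_{k\ge1}\alpha2^{-k-1}=\alpha$.

For fixed $k$, $\bar\xi_k$ converges in mean to $\mathbb E\{\min_{i\le k}h_i\cdot\pi(X)-\pi(d|X)^2\}$. As $k\to\infty$, this decreases to $\mathbb E\{\varphi(\pi(X))-\pi(d|X)^2\}$, which is zero under rigidity. Hence $\mathbb E_P|C_n|\to0$.

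(b) Let $\nu_x$ attain $\varphi(\pi(x))$. This choice can be made measurably, because a Borel subset of a product of Polish spaces with non-empty compact sections has a Borel selection (Kechris, 1995, Theorem 18.18).

For $|t|\le\eta$, define a latent law $R_t$. Draw $X$ as under $P$, then $f\sim\nu_X$, then $D\sim f$. If $D\ne d$, draw $Y$ as under $P$. If $D=d$, draw $Y$ from the probability measure
$$
\big[1+t\,g(x,f)\{y-a(x)\}\big]G_x(dy),\qquad g(x,f)=\frac1{f(d)}-\frac1{\pi(d|x)}.
$$
Since $\int f(d)g(x,f)\,\nu_x(df)=0$, we have $R_t^\circ=P$. Moreover,
$$
\mu(R_t)=\mu(P)+tb,\qquad b=\mathbb E\Big\{\sigma^2(X)\int g(X,f)\,\nu_X(df)\Big\}.
$$
By Jensen's inequality, the inner integral is non-negative, and it is positive wherever $\pi(x)$ is not rigid. Thus $b>0$. Lemma 2 and (2) give $\mathbb E_P|C_n\cap[0,1]|\ge2(1-\alpha)\eta b$.

(c) Choose $f,f'\in\mathcal F$ with $f(d)\ne f'(d)$. Repeat the construction in (b) with atomless $X$, with $\nu_x$ uniform on $\{f,f'\}$, with $\pi=(f+f')/2$, and with a fair-coin outcome at every dose. That construction did not use $\pi\in\mathcal F$. Under $R_0^\circ$, the expected length of $C_n\cap[0,1]$ is therefore at least a positive constant that does not depend on $n$ or $C_n$.

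By the second assertion of Lemma 2, the expected length is at least half of this constant at some $P_u$ derived from $R_0$. Under each such $P_u$, the outcome is a fair coin independent of $(D,X)$. ∎
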